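\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A Short Proof of the Recovery Guarantees for Scaled-Gradient Hard Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scaled-gradient hard thresholding (SGHT) and its pursuit variant SGHTP are sparse recovery algorithms introduced by Meng and Zhao.
Their restricted isometry guarantees depend on the fact that hard thresholding enlarges an error by at most the golden ratio, which earlier work proves by solving an extremal problem.
We give a short, self-contained proof of the guarantees in which no such problem occurs.
One application of the Cauchy--Schwarz inequality shows that the error $W$ before thresholding and the error $E$ after it satisfy $E^2\le EW+W^2$, so the golden ratio enters through its defining equation.
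The SGHT theorem follows with its original hypotheses and constants, and the SGHTP theorem with weaker hypotheses and smaller constants.
\end{abstract}

\begin{IEEEkeywords}
Compressed sensing, golden ratio, hard thresholding, restricted isometry property, sparse signal recovery.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{R}{ecovering} a sparse signal from a few linear measurements is the basic problem of compressed sensing.
Given $A\in\mathbb{R}^{m\times n}$, data $y\in\mathbb{R}^m$ and an integer $1\le k\le n$, one seeks to solve
\[
\min_x\ f(x):=\tfrac12\|y-Ax\|_2^2\quad\text{s.t.}\quad\|x\|_0\le k,
\]
where the constraint says that $x$ is $k$-sparse, that is, has at most $k$ nonzero entries.
The available methods include convex relaxation \cite{chen}, greedy pursuit \cite{dai,needell} and thresholding.
Iterative hard thresholding (IHT) \cite{blumensath} and hard thresholding pursuit (HTP) \cite{foucart} belong to the last group.

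Meng and Zhao \cite{meng} modified IHT and HTP by damping the small entries of the gradient, and called the resulting methods SGHT and SGHTP.
Their main theorem \cite[Thm.~4]{meng} states that, under a restricted isometry condition, each SGHT step contracts the error up to a noise term.
They derive a similar result for SGHTP \cite[Thm.~6]{meng} with the help of a least-squares estimate from \cite{zhao}.
Both proofs quote the sharp bound for hard thresholding, whose constant is the golden ratio $\varphi=(1+\sqrt5)/2$.

That bound carries the difficulty, and it is in fact a special case of the SGHT theorem.
It is due to Shen and Li \cite{shen}, who also allow two different sparsity levels.
They divide the coordinates into four blocks, minimize a quadratic function of the signal, and solve the resulting inequality for the worst error ratio.
Zhao and Luo \cite[Lemmas~2.1 and~2.2]{zhaoluo} gave the version used in \cite{meng}.
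They expand a best-approximation inequality over three blocks, bound the missed part of the signal by the root of a quadratic, and then maximize $1+(1+2r)/(1+r^2)$ by differentiation.
The same constant reappears in \cite{traonmilin}.
Foucart's earlier argument \cite{foucart}, \cite[Thm.~6.18]{book} needs no optimization, but it gives the larger constant $\sqrt3$, which is not enough for the SGHT theorem.

This note reaches the sharp constant with only the tools of Foucart's argument, namely the triangle and Cauchy--Schwarz inequalities.
It makes three contributions.
i) We replace the extremal problem by the single line \eqref{key} below, which has no parameter to choose and which we have not seen elsewhere.
ii) We prove the SGHT theorem from the definitions. We keep the splitting of the gradient step used in \cite{meng}, and treat all step sizes at once.
iii) We prove a stronger form of the SGHTP theorem, following Foucart's analysis of HTP but separating the noise by linearity.

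\section{Algorithms}
We recall the methods of \cite{meng}.
For an index set $\Lambda$, the vector $v_\Lambda$ agrees with $v$ on $\Lambda$ and vanishes elsewhere, and $\supp(v)$ is the set of indices where $v$ is nonzero.
The vector $\mathcal H_k(v)$ consists of $k$ entries of $v$ of largest magnitude, with zeros in the other positions.
Ties may be broken in any way.

\subsection{Search direction}
Fix $\gamma\in[0,1]$ and $q\in\{1,\dots,n\}$.
At the iterate $x^{(p)}$, both methods move along $-Z^{(p)}\nabla f(x^{(p)})$.
The diagonal matrix $Z^{(p)}$ gives weight $1$ to the $q$ gradient entries of largest magnitude and weight $\gamma$ to the others.
We use only that $Z^{(p)}$ is diagonal with diagonal entries in $[\gamma,1]$.

\subsection{SGHT and SGHTP Algorithms}
Start from $x^{(0)}=0$, or from any $k$-sparse vector.
With a step size $\lambda>0$, compute
\[
\begin{aligned}
u^{(p)}&=x^{(p)}+\lambda Z^{(p)}A^\top(y-Ax^{(p)}),\\
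T^p&=\supp(\mathcal H_k(u^{(p)})).
\end{aligned}
\]
SGHT sets $x^{(p+1)}=\mathcal H_k(u^{(p)})$.
SGHTP takes $x^{(p+1)}$ to minimize $\|y-Az\|_2$ subject to $\supp(z)\subseteq T^p$.
In both cases every iterate is $k$-sparse.
The choice $\gamma=1$ gives IHT and HTP.

\section{Theoretical Analysis}
We begin with the restricted isometry constants and two lemmas.
Every result that we use is proved here.

\begin{definition}[\cite{candes}]
The restricted isometry constant $\delta_t$ of $A$ is the least $\delta\ge0$ with
$\bigl|\|Az\|_2^2-\|z\|_2^2\bigr|\le\delta\|z\|_2^2$ for all $t$-sparse $z$.
\end{definition}

Clearly $\delta_k\le\delta_{2k}\le\delta_{3k}$.
The first lemma is a standard rewording of the definition; see \cite{book}.

\begin{lemma}\label{lem-rip}
For $h\in\mathbb{R}^n$, $\xi\in\mathbb{R}^m$ and an index set $\Lambda$,
\begin{enumerate}[i)]
\item $\|((I-A^\top A)h)_\Lambda\|_2\le\delta_t\|h\|_2$ if $|\Lambda\cup\supp(h)|\le t$;
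\item $\|(A^\top\xi)_\Lambda\|_2\le\sqrt{1+\delta_t}\,\|\xi\|_2$ if $|\Lambda|\le t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A_U$ consist of the columns of $A$ indexed by $U$, where $|U|\le t$.
The eigenvalues of $A_U^\top A_U$ lie in $[1-\delta_t,1+\delta_t]$, so $\|I-A_U^\top A_U\|_2\le\delta_t$ and $\|A_U^\top\|_2\le\sqrt{1+\delta_t}$.
Take $U=\Lambda\cup\supp(h)$ for i) and $U=\Lambda$ for ii).
\end{proof}

The second lemma is the bound of \cite{shen,zhaoluo}.
Its proof is the main simplification.

\begin{lemma}\label{lem-golden}
Let $u,v\in\mathbb{R}^n$ with $\supp(v)\subseteq S$ and $|S|\le k$.
Put $T=\supp(\mathcal H_k(u))$ and
\[
E=\|\mathcal H_k(u)-v\|_2,\qquad W=\|(u-v)_{S\cup T}\|_2 .
\]
Then $E\le\varphi W$.
\end{lemma}

\begin{proof}
Since $\mathcal H_k(u)=u_T$, we have $E^2=a^2+c^2$ and $W^2=a^2+b^2$, where
\[
a=\|(u-v)_T\|_2,\ \ b=\|(u-v)_{S\setminus T}\|_2,\ \ c=\|v_{S\setminus T}\|_2 .
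\]
Thresholding keeps the largest entries, so $\|u_S\|_2\le\|u_T\|_2$.
Cancel the entries in $S\cap T$ and note that $v$ vanishes on $T\setminus S$.
With the triangle inequality, this gives
\begin{equation}\label{swap}
c-b\le\|u_{S\setminus T}\|_2\le\|u_{T\setminus S}\|_2\le a .
\end{equation}
Multiply by $b+c$, and apply Cauchy--Schwarz to the vectors $(a,c)$ and $(b,a)$, whose lengths are $E$ and $W$:
\begin{equation}\label{key}
E^2-W^2=c^2-b^2\le ab+ca\le EW .
\end{equation}
As $\varphi-\varphi^{-1}=1$, this says $(E-\varphi W)(E+\varphi^{-1}W)\le0$.
Hence $E\le\varphi W$.
\end{proof}

The comparison \eqref{swap} is the one made by Foucart \cite{foucart}.
The step that replaces the optimization in \cite{shen,zhaoluo} is \eqref{key}.

\subsection{Recovery Guarantees for SGHT}
Let $y=Ax+\eta$, with an arbitrary signal $x$ and arbitrary noise $\eta$, and let $S$ index $k$ entries of $x$ of largest magnitude.
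Then $y=Ax_S+\eta'$ with $\eta':=A(x-x_S)+\eta$.
Define
\[
\kappa:=\max\{1-\lambda\gamma,\ \lambda-1\}+\lambda\delta_{3k}.
\]
This equals $1-\lambda(\gamma-\delta_{3k})$ when $\lambda\le2/(1+\gamma)$, and $\lambda(1+\delta_{3k})-1$ otherwise.
The following statement is therefore exactly \cite[Thm.~4]{meng}.

\begin{theorem}\label{thm-sght}
Suppose that
\begin{equation}\label{ric1}
\delta_{3k}<\frac{(1+\gamma)\varphi^{-1}-(1-\gamma)}{2}
\end{equation}
and
\begin{equation}\label{step1}
\frac{1-\varphi^{-1}}{\gamma-\delta_{3k}}<\lambda<\frac{\varphi}{1+\delta_{3k}} .
\end{equation}
Then the SGHT iterates satisfy, for all $p\ge0$,
\[
\|x^{(p+1)}-x_S\|_2\le\rho_1\|x^{(p)}-x_S\|_2+\tau_1\|\eta'\|_2,
\]
where $\rho_1:=\varphi\kappa<1$ and $\tau_1:=\varphi\lambda\sqrt{1+\delta_{2k}}$.
\end{theorem}

\begin{proof}
Write $e=x^{(p)}-x_S$, $Z=Z^{(p)}$ and $\Lambda=S\cup T^p$.
Since $y-Ax^{(p)}=\eta'-Ae$,
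\[
u^{(p)}-x_S=(I-\lambda Z)e+\lambda Z\bigl[(I-A^\top A)e+A^\top\eta'\bigr].
\]
The matrix $I-\lambda Z$ multiplies each coordinate by a number in $[1-\lambda,1-\lambda\gamma]$, and $\lambda Z$ multiplies it by a number in $[0,\lambda]$.
Also $|\Lambda|\le2k$ and $|\Lambda\cup\supp(e)|\le3k$.
Lemma~\ref{lem-rip} thus gives
\begin{equation}\label{linear}
\|(u^{(p)}-x_S)_\Lambda\|_2\le\kappa\|e\|_2+\lambda\sqrt{1+\delta_{2k}}\,\|\eta'\|_2 .
\end{equation}
By Lemma~\ref{lem-golden}, $\|x^{(p+1)}-x_S\|_2$ is at most $\varphi$ times the left side.
This is the error bound.

The right side of \eqref{ric1} is less than $\gamma$, because $\varphi^{-1}<1$.
So $\gamma>\delta_{3k}$, and the definition of $\kappa$ then gives, for any $\theta$,
\begin{equation}\label{window}
\kappa<\theta\iff\frac{1-\theta}{\gamma-\delta_{3k}}<\lambda<\frac{1+\theta}{1+\delta_{3k}} .
\end{equation}
For $\theta=\varphi^{-1}$ this range is \eqref{step1}, so $\rho_1<1$.
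\end{proof}

The range \eqref{step1} is nonempty, since \eqref{ric1} says precisely that $\kappa<\varphi^{-1}$ at $\lambda=2/(1+\gamma)$.
Note also that for $A=I$, $\gamma=\lambda=1$ and $k$-sparse $x$, the theorem reads
\[
\|\mathcal H_k(x+\eta)-x\|_2\le\varphi\|\eta\|_2 .
\]
Any proof of the theorem must therefore establish the golden-ratio bound, whose constant cannot be lowered \cite{shen,zhaoluo}.

\subsection{Recovery Guarantees for SGHTP}
Estimates for the pursuit step, such as \cite[Lemma~5]{song} and \cite[Lemma~3.2]{zhaoluo}, carry the noise through the normal equations, which leaves an implicit inequality for the error to be solved.
We avoid this by first splitting off the noise, as is done in \cite{dai,needell}.
The noiseless part is then handled as in \cite{foucart}.

\begin{lemma}\label{lem-pursuit}
Let $\delta_{2k}<1$ and $|T|\le k$.
If $\hat x$ minimizes $\|y-Az\|_2$ subject to $\supp(z)\subseteq T$, then
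\[
\|\hat x-x_S\|_2\le\frac{\|x_{S\setminus T}\|_2}{\sqrt{1-\delta_{2k}^2}}+\frac{\|\eta'\|_2}{\sqrt{1-\delta_k}} .
\]
\end{lemma}

\begin{proof}
Let $\bar x$ be the minimizer when $y$ is replaced by $Ax_S$.
Then $A(\hat x-\bar x)$ is the orthogonal projection of $\eta'$ onto the range of $A_T$, so
\[
\sqrt{1-\delta_k}\,\|\hat x-\bar x\|_2\le\|A(\hat x-\bar x)\|_2\le\|\eta'\|_2 .
\]
For $h=\bar x-x_S$, the normal equations are $(A^\top Ah)_T=0$.
Lemma~\ref{lem-rip}~i) then gives $\|h_T\|_2\le\delta_{2k}\|h\|_2$, and hence
\[
(1-\delta_{2k}^2)\|h\|_2^2\le\|h\|_2^2-\|h_T\|_2^2=\|x_{S\setminus T}\|_2^2 .
\]
Add the bounds on $\|h\|_2$ and $\|\hat x-\bar x\|_2$.
\end{proof}

\begin{theorem}\label{thm-sghtp}
Let $\delta_{2k}<1$ and $\theta=\sqrt{(1-\delta_{2k}^2)/2}$.
Suppose that
\begin{equation}\label{ric2}
\delta_{3k}<\frac{(1+\gamma)\theta-(1-\gamma)}{2}
\end{equation}
and
\begin{equation}\label{step2}
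\frac{1-\theta}{\gamma-\delta_{3k}}<\lambda<\frac{1+\theta}{1+\delta_{3k}} .
\end{equation}
Then the SGHTP iterates satisfy, for all $p\ge0$,
\[
\|x^{(p+1)}-x_S\|_2\le\rho_2'\|x^{(p)}-x_S\|_2+\tau_2'\|\eta'\|_2,
\]
where
\[
\rho_2':=\frac{\sqrt2\,\kappa}{\sqrt{1-\delta_{2k}^2}}<1,\quad
\tau_2':=\frac{\sqrt2\,\lambda}{\sqrt{1-\delta_{2k}}}+\frac1{\sqrt{1-\delta_k}} .
\]
\end{theorem}

\begin{proof}
Inequality \eqref{swap} gives $c\le a+b\le\sqrt2\,W$.
With $u=u^{(p)}$ and $v=x_S$, this reads
\[
\|x_{S\setminus T^p}\|_2\le\sqrt2\,\|(u^{(p)}-x_S)_{S\cup T^p}\|_2 .
\]
Bound the right side by \eqref{linear}, which holds for every $\lambda>0$ and every $k$-sparse $x^{(p)}$.
Lemma~\ref{lem-pursuit} with $T=T^p$ then gives the error bound.
Since $\theta<1$, condition \eqref{ric2} implies $\gamma>\delta_{3k}$.
Thus \eqref{window} and \eqref{step2} give $\rho_2'=\kappa/\theta<1$.
\end{proof}

Theorem~\ref{thm-sghtp} contains \cite[Thm.~6]{meng}.
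The latter assumes
\[
\delta_{3k}<\frac{(1+\gamma)\varphi^{-1}-(1-\gamma)}{2+(1+\gamma)\varphi^{-1}},
\]
which forces $\delta_{3k}<1$ and rearranges to \eqref{ric2} with $\theta$ replaced by $\theta_0=(1-\delta_{3k})/\varphi$.
Its step-size range is \eqref{step2} with the same replacement.
We have $\theta_0<\theta$, because $1-\delta_{3k}\le\sqrt{1-\delta_{2k}^2}$ and $\sqrt2<\varphi$.
These hypotheses therefore imply ours.
The constants in \cite{meng} are
\[
\rho_2=\frac{\varphi\kappa}{\sqrt{1-\delta_{2k}^2}},\qquad
\tau_2=\frac{\varphi\lambda}{\sqrt{1-\delta_{2k}}}+\frac{\sqrt{1+\delta_k}}{1-\delta_{2k}},
\]
and term-by-term comparison gives $\rho_2'\le\rho_2$ and $\tau_2'\le\tau_2$.
Under the hypotheses of \cite{meng}, \eqref{window} also gives $\rho_2\le\kappa/\theta_0<1$, which is the remaining assertion of that theorem.

For $\gamma=\lambda=1$, Theorem~\ref{thm-sghtp} applies whenever $\delta_{3k}<1/\sqrt3\approx0.577$, which is Foucart's condition for HTP \cite{foucart}.
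The condition of \cite[Thm.~6]{meng} in this case is $\delta_{3k}<\varphi^{-2}\approx0.382$.

\section{Summary}
The errors before and after hard thresholding obey $E^2\le EW+W^2$, by a comparison of kept and missed entries followed by Cauchy--Schwarz.
Together with one estimate of the gradient step, this proves the SGHT theorem of Meng and Zhao at full strength, without quoted lemmas and without an extremal problem.
The same comparison and the linearity of least squares give their SGHTP theorem in a stronger form.

\end{document}
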